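# The Price of Smoothness in Tucker Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for spatial and temporal tensors often assume that the signal is both smooth and of low rank. A smooth signal is usually only close to low rank, and we ask how close it then is to a tensor with both properties. Suppose that a function of $K$ variables has $\alpha$ bounded derivatives in each variable and lies within $L^2$ distance $\delta$ of Tucker rank $R$. We prove that it lies within $O(\delta^{(2\alpha+1)/(2\alpha+K)})$ of a rank-$R$ function whose derivatives are bounded by a constant, and that this exponent is optimal for every $\alpha$, $K$ and $R$. Neither Tucker truncation nor any fixed linear smoother gives this guarantee. We also determine the exponent when derivatives are measured in $L^p$, $p\ge2$. For $p>2$, allowing a larger rank $m$ raises it to $1-\Theta(1/m)$, but never to one.

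## 1. Introduction

Many data tensors, such as videos and brain scans, record a function on a grid. Two assumptions help to recover them. *Low rank* reduces the number of parameters, and *smoothness* allows unobserved slices to be interpolated. Imaizumi & Hayashi (2017) combined the two in the smoothed Tucker decomposition (STD), which fits a low-rank coefficient tensor in a truncated basis.

Their general error bound charges separately for the departure from low rank and the departure from smoothness. Their interpolation bound assumes that both properties hold exactly. If smoothness means membership in the span of a fixed basis, the two properties are compatible, because Tucker truncation stays in that span. However, the span is only a proxy for a bound on derivatives, and truncation need not respect that bound. This raises the following question.

*If a smooth tensor is within $\delta$ of low rank, how far is it from a low-rank tensor that is comparably smooth?*

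The answer is the worst-case bias of every method that returns a low-rank function with controlled derivatives. One might expect it to be $O(\delta)$.

**Contributions** We show that it is a smaller power of $\delta$. Let smoothness be measured by $\alpha$ derivatives in $L^p$, and put $\kappa=1/2-1/p$.

- **Sharp exponent.** For $2\le p\le\infty$, the distance has exact order $\delta^{(\alpha+\kappa)/(\alpha+K\kappa)}$. The upper bound comes from modifying the factors of a given low-rank approximation.
- **Additional rank.** For $p>2$ and output rank $m$, the exponent is $1-\Theta(1/m)$. Among all $p\in[1,\infty]$, a fixed rank gives $O(\delta)$ only when $p=2$.
- **Interpolation.** For $p=\infty$, our approximation also has the optimal uniform error. In contrast, every near-best Tucker approximation can have unbounded uniform error when $2\alpha+1<K$.

**Related Works** Uschmajew (2011) and Bigoni et al. (2016) showed that the factors of low-rank approximations inherit the regularity of the function. Such results do not bound the smoothness norm of the approximation uniformly over a ball. The closest work is Hackbusch (2013). He used the stability of the truncated higher-order SVD (HOSVD) in $L^2$-Sobolev norms, together with the Gagliardo–Nirenberg inequality, to bound its uniform error when $\alpha>K/2$; see also Ali & Nouy (2018). The case $p=2$ of our question is therefore known. To our knowledge, no other case has been studied.

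Schneider & Uschmajew (2014) and Griebel & Harbrecht (2023) bound the rank needed to approximate a smooth function, without constraining the derivatives of the approximation. Xia & Zhou (2019) give entrywise bounds for HOSVD under random noise. Chhor et al. (2024) estimate densities that are smooth and exactly of low rank.

We borrow several tools: Peetre's $K$-functional, near-minimizers obtained by local cutoffs (in the spirit of Kislyakov & Kruglyak, 2013), and hyperbolic-cross summation. The counting step in Appendix C is modeled on the fact that two chains in a modular lattice generate a distributive lattice (Birkhoff, 1967). Proposition 7 adapts the familiar argument against linear estimators (Donoho & Johnstone, 1998).

## 2. Preliminaries

Fix integers $K\ge2$, $R\ge1$, $\alpha\ge1$ and an exponent $p\in[1,\infty]$, and let $\kappa=1/2-1/p$. **Unless stated otherwise, $p\ge2$.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $K,R,\alpha,p$, and on $m,q,L,B$ where these occur. We take $0<\delta<1$, and lower bounds are asserted for all sufficiently small $\delta$.

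### 2.1. Tucker Rank and Smoothness

We identify a tensor with the function on $[0,1]^K$ that it discretizes. Let $\mathcal T_R$ be the set of functions lying in $V_1\otimes\cdots\otimes V_K$ for some subspaces $V_k\subset L^2[0,1]$ of dimension at most $R$. Smoothness is measured mode by mode:
$$\|f\|_S=\|f\|_p+\sum_{k=1}^K\|\partial_k^\alpha f\|_p .$$
For univariate $u$, write $|u|_0=\|u\|_p$ and $|u|_1=\|u\|_p+\|u^{(\alpha)}\|_p$. Thus $\|u\|_2\le|u|_0\le|u|_1$. The index $\nu$ always ranges over $\{0,1\}$.

For $0<h\le1$, let $P_h$ be a standard smoother: extend $u$ to $\mathbb R$ by higher-order reflection and a cutoff, then convolve at scale $h$ with a smooth, compactly supported kernel that reproduces polynomials of degree less than $\alpha$. It is uniformly bounded for $\|\cdot\|_2$, $|\cdot|_0$ and $|\cdot|_1$, and
$$|u-P_hu|_0\lesssim h^\alpha|u|_1,\qquad |P_hu|_\nu\lesssim h^{-\nu\alpha}\min\{|u|_0,\ h^{-\kappa}\|u\|_2\}.\tag{1}$$

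### 2.2. The Approximation Problem

Call a pair $(f,f_0)$ *admissible* if
$$\|f\|_S\le1,\qquad f_0\in\mathcal T_R,\qquad\|f-f_0\|_2\le\delta .$$
For an output rank $m\ge R$ and a smoothness budget $L$, we study
$$\mathcal E_{m,L}(\delta)=\sup_{(f,f_0)\text{ admissible}}\ \inf\{\|f-g\|_2:\ g\in\mathcal T_m,\ \|g\|_S\le L\}.$$
If either constraint on $g$ is removed and $L\ge1$, this quantity is at most $\delta$.

## 3. Factor Repair

### 3.1. Two Norms on a Factor

A factor in mode $k$ enters $\partial_k^\alpha g$ through $|\cdot|_1$ and enters the other derivatives through $|\cdot|_0$. We must control both. Define the $K$-functionals
$$N_\nu(v;t)=\inf_a\{|a|_\nu+t\|v-a\|_2\},\qquad t>0.$$
These are norms on $L^2$. They are nondecreasing in $t$, while $N_\nu(v;t)/t$ is nonincreasing in $t$ and at most $\|v\|_2$.

Let $\dim V\le R$ and $t_0,t_1>0$. By John's theorem, each $N_\nu(\cdot;t_\nu)$ is within a factor $\sqrt R$ of a Euclidean norm on $V$. Two Euclidean norms share an orthogonal basis. Hence $V$ has a *common basis* $(v_i)$, whose coordinate functionals satisfy
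$$|\xi_i(v)|\,N_\nu(v_i;t_\nu)\le\sqrt R\,N_\nu(v;t_\nu)\qquad(v\in V,\ \nu=0,1).\tag{2}$$

### 3.2. Simultaneous Approximation

The two infima defining $N_0$ and $N_1$ have different minimizers. The first lemma merges them, and the second does so linearly on a subspace.

**Lemma 1.** *Given $a_0,a_1$ with $|a_\nu|_\nu<\infty$, there is $a$ with $|a|_0\lesssim|a_0|_0$, $|a|_1\lesssim|a_1|_1$ and $\|a-a_1\|_2\lesssim\|a_0-a_1\|_2$.*

**Lemma 2.** *Let $V\subset L^2[0,1]$ have dimension at most $R$, and let $t_0,t_1>0$. There is a linear map $T$ on $V$ with*
$$|Tv|_\nu\lesssim N_\nu(v;t_\nu),\qquad \|v-Tv\|_2\lesssim \frac{N_0(v;t_0)}{t_0}+\frac{N_1(v;t_1)}{t_1}.$$
*If $(t_0,t_1)=(h^{-\kappa},h^{-\alpha-\kappa})$ with $0<h\le1$, the term $N_0(v;t_0)/t_0$ can be omitted.*

### 3.3. Algorithm

The input is $f_0\in V_1\otimes\cdots\otimes V_K$ and a scale $h\in(0,1]$.

1. Set $(t_0,t_1)=(h^{-\kappa},h^{-\alpha-\kappa})$.
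2. For each $k$, take the map $T_k$ that Lemma 2 gives on $V_k$.
3. Return $g_h=(T_1\otimes\cdots\otimes T_K)f_0$.

The procedure does not use $f$. Since it acts linearly on each mode, it increases neither the Tucker ranks nor the CP rank.

## 4. Theoretical Analysis

The proofs are in the appendices.

### 4.1. Error Bound with the Same Rank

**Theorem 3.** *For every admissible pair and $h\in(0,1]$, with $\Lambda=1+\delta h^{-\alpha-K\kappa}$,*
$$\|g_h\|_S\lesssim\Lambda,\qquad\|f-g_h\|_2\lesssim h^{\alpha+\kappa}+\delta,\qquad\|f-g_h\|_p\lesssim h^\alpha\Lambda .$$

Choosing $h^{\alpha+K\kappa}=\delta$ gives $\Lambda=2$ and the upper bound in our main result.

**Theorem 4.** *There is $L_0=L_0(K,R,\alpha,p)$ such that, for every $L\ge L_0$,*
$$\mathcal E_{R,L}(\delta)\asymp\delta^{\frac{\alpha+\kappa}{\alpha+K\kappa}}.$$
*For bounded derivatives ($p=\infty$), the exponent is $(2\alpha+1)/(2\alpha+K)$.*

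The exponent depends on neither $R$ nor $L$. The lower bound uses an $f_0$ of CP rank at most $R$, so the theorem also holds with CP rank in place of Tucker rank.

### 4.2. Error Bound with a Larger Rank

**Theorem 5.**

*(a) If $q\ge1$ is an integer and $m\ge(2q+1)R^2$, then $\mathcal E_{m,L}(\delta)\lesssim\delta^{1-3K/q}$ for some $L$ independent of $\delta$.*

*(b) For every $p\in[1,\infty]$ with $p\ne2$, and every $m$ and $L$,*
$$\mathcal E_{m,L}(\delta)\gtrsim\delta^{\frac{\alpha+\kappa}{\alpha+\kappa+|\kappa|/m}}.$$

Thus, for $p>2$ and fixed $R$, the best exponent is $1-\Theta(1/m)$ as $m\to\infty$.

### 4.3. Applications and Comparison

**Tensor interpolation.** Interpolation calls for a uniform error bound, which is the case $p=\infty$ below. With $h^{\alpha+K\kappa}=\delta$, Theorem 3 gives $\|f-g_h\|_p\lesssim\delta^{\alpha/(\alpha+K\kappa)}$. This cannot be improved at rank $R$, and for $p>2$ it is incompatible with an $L^2$ error of order $\delta$.

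**Proposition 6.**

*(a) There is an admissible pair such that $\|f-g\|_p\gtrsim\delta^{\alpha/(\alpha+K\kappa)}$ for all $g\in\mathcal T_R$.*

*(b) Let $p>2$ and $B\ge1$. There is an admissible pair such that every $g\in\mathcal T_R$ with $\|f-g\|_2\le B\delta$ satisfies*
$$\|g\|_S\gtrsim\delta^{-\frac{(K-1)\kappa}{\alpha+\kappa}},\qquad\|f-g\|_p\gtrsim\delta^{1-\frac{K\kappa}{\alpha+\kappa}}.$$

Part (b) covers the best Tucker approximation and the truncated HOSVD, for which $B=\sqrt K$ suffices (De Lathauwer et al., 2000). Both of its bounds are attained by $g_h$ with $h^{\alpha+\kappa}=\delta$.

**Fixed bases.** One could instead project $f_0$ onto a fixed basis, as the model underlying STD suggests. For $p>2$, this loses a power of $\delta$, as does any linear rule.

**Proposition 7.** *Let $Q$ be a linear map on $L^2([0,1]^K)$, possibly depending on $\delta$, with $\|Qf_0\|_S\le L$ for all admissible pairs. Then $\|f-Qf_0\|_2\gtrsim\delta^{\alpha/(\alpha+K\kappa)}$ for some admissible pair.*

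By (1), $Q=P_h^{\otimes K}$ with $h^{\alpha+K\kappa}=\delta$ attains this order. Table 1 compares the three approaches.

| Method | $L^2$ error | Uniform error | Smoothness norm |
|---|---|---|---|
| Near-best Tucker approximation | $\delta$ | $\gtrsim\delta^{1-K/(2\alpha+1)}$ | $\gtrsim\delta^{-(K-1)/(2\alpha+1)}$ |
| Best fixed linear smoother | $\delta^{2\alpha/(2\alpha+K)}$ | $\delta^{2\alpha/(2\alpha+K)}$ | $O(1)$ |
| Factor repair | $\delta^{(2\alpha+1)/(2\alpha+K)}$ | $\delta^{2\alpha/(2\alpha+K)}$ | $O(1)$ |

*Table 1. Worst-case orders for $p=\infty$.*

For a Lipschitz four-way tensor, the best Tucker approximation can have uniform error at least of order $\delta^{-1/3}$. Factor repair has uniform error $O(\delta^{1/3})$ and $L^2$ error $O(\delta^{1/2})$.

**Edges.** Imaizumi & Hayashi (2017) ask for notions of smoothness that allow edges. The usual choice is total variation, which corresponds to $\alpha=p=1$. The conflict with low rank persists there.

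**Proposition 8.** *For $1\le p<2$ and every $L$, we have $\mathcal E_{R,L}(\delta)\gtrsim\delta^{1-(K-1)|\kappa|/\alpha}$. In particular, if $\alpha=p=1$ and $K\ge3$, then $\mathcal E_{R,L}(\delta)$ does not tend to zero.*

## 5. Discussion

For $p=\infty$, the obstruction has a simple form. Suppose that each factor of a rank-one tensor has a narrow bump. Where all $K$ bumps meet, their heights multiply. That region has very small volume, so a smooth function can omit the resulting peak at little cost in $L^2$. A rank-one function can omit it only by changing a bump along an entire slab. The exponent in Theorem 4 compares these two costs.

Several questions remain open. For $p<2$ we prove only lower bounds, and in the last case of Proposition 8 the examples are not bounded in $L^2$. Theorem 5 gives the order in $m$, but not the exact exponent or the best dependence on $R$. We have not optimized the constants or the cost of computing $g_h$.

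## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** If $a_0=0$, take $a=0$. If $|a_0|_0\ge|a_1|_1$, take $a=a_1$. Otherwise choose an integer $n\ge1$ with $n^\alpha\asymp|a_1|_1/|a_0|_0$.

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with integer translates summing to one. For $j=0,\dots,n$, put $\chi_j(x)=\chi(nx-j)$ and $I_j=[\frac{j-1}n,\frac{j+1}n]\cap[0,1]$. Call $j$ *good* if $\|a_1\|_{L^2(I_j)}\le2\|a_0\|_{L^2(I_j)}$, and set
$$a=\sum_{j\text{ good}}\chi_ja_1 .$$
For every other $j$, the triangle inequality gives $\|a_1\|_{L^2(I_j)}\le2\|a_1-a_0\|_{L^2(I_j)}$. The intervals have bounded overlap, so $\|a-a_1\|_2\lesssim\|a_1-a_0\|_2$.

For good $j$ and $0\le i\le\alpha$, the rescaled Sobolev inequality and Hölder's inequality give
$$n^{-i}\|a_1^{(i)}\|_{L^p(I_j)}\lesssim n^\kappa\|a_1\|_{L^2(I_j)}+n^{-\alpha}\|a_1^{(\alpha)}\|_{L^p(I_j)}\lesssim\|a_0\|_{L^p(I_j)}+n^{-\alpha}\|a_1^{(\alpha)}\|_{L^p(I_j)}.$$
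By the Leibniz rule and bounded overlap,
$$\|a\|_p+n^{-\alpha}\|a^{(\alpha)}\|_p\lesssim|a_0|_0+n^{-\alpha}|a_1|_1 .$$
The choice of $n$ gives both norm bounds. ∎

**Proof of Lemma 2.** Write $N_\nu=N_\nu(\cdot;t_\nu)$ and take a common basis $(v_i)$. For each $i$, choose $a_\nu$ with $|a_\nu|_\nu+t_\nu\|v_i-a_\nu\|_2\le2N_\nu(v_i)$. Lemma 1 gives $x_i$ with
$$|x_i|_\nu\lesssim N_\nu(v_i),\qquad\|v_i-x_i\|_2\lesssim N_0(v_i)/t_0+N_1(v_i)/t_1 .$$
Define $Tv=\sum_i\xi_i(v)x_i$. By (2), these bounds pass from the basis to all $v\in V$.

Now let $(t_0,t_1)=(h^{-\kappa},h^{-\alpha-\kappa})$. If $N_0(v_i)<h^\alpha N_1(v_i)$, then $N_0(v_i)/t_0\le N_1(v_i)/t_1$, and we keep $x_i$. Otherwise we take $x_i=a_1$. Then $\|v_i-x_i\|_2\le2N_1(v_i)/t_1$, and (1) gives
$$|a_1|_0\le|a_1-P_ha_1|_0+|P_ha_0|_0+|P_h(a_1-a_0)|_0\lesssim h^\alpha N_1(v_i)+N_0(v_i)\lesssim N_0(v_i).$$
Apply (2) as before. ∎

## Appendix B. Proof of Theorem 3

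**Lemma 9.** *Let $(f,f_0)$ be admissible, with $f_0\in\bigotimes_lV_l$ and $\dim V_l\le R$.*

*(a) Fix a mode $k$ and $\tau_1,\dots,\tau_K>0$. Put $\nu_k=1$ and $\nu_l=0$ for $l\ne k$. Then $f_0$ is a sum of at most $R^K$ terms $c\,v_1\otimes\cdots\otimes v_K$ with*
$$v_l\in V_l,\qquad N_{\nu_l}(v_l;\tau_l)=1,\qquad|c|\le1+\delta\textstyle\prod_l\tau_l .$$

*(b) Suppose that linear maps $T_l$ satisfy $\|v-T_lv\|_2\le HN_1(v;t)/t$ on $V_l$, where $H\ge1$. Then*
$$\|f_0-(T_1\otimes\cdots\otimes T_K)f_0\|_2\le K(2H)^K(1/t+\delta).$$

*Proof.* (a) In each $(V_l,N_{\nu_l}(\cdot;\tau_l))$ take an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem, each such functional is represented by some $\psi_l\in L^2$ with $\|\psi_l\|_2\le\tau_l$ and $|\langle\psi_l,a\rangle|\le|a|_{\nu_l}$ for all $a$. The coefficients of $f_0$ in the product basis have the form
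$$c=\langle f,\textstyle\bigotimes_l\psi_l\rangle+\langle f_0-f,\bigotimes_l\psi_l\rangle .$$
The second term is at most $\delta\prod_l\tau_l$ in absolute value. For $l\ne k$ we have $\|\psi_l\|_{p'}\le1$, where $p'$ is the conjugate exponent. Integrating $f$ against these $K-1$ functions therefore gives a univariate $u$ with $|u|_1\le\|f\|_S\le1$. The first term equals $\langle\psi_k,u\rangle$, so its absolute value is at most one.

(b) For almost every value $y$ of the coordinates other than $k$,
$$\|(I-T_k)f_0(\cdot,y)\|_2\le H\big(|f(\cdot,y)|_1/t+\|(f-f_0)(\cdot,y)\|_2\big).$$
Since $p\ge2$, the $L^2(dy)$ norm of the right side is at most $H(1/t+\delta)$. Each $T_l$ has $L^2$ operator norm at most $1+H$. Replace the identity by $T_k$ one mode at a time. ∎

We now prove the theorem. The $L^2$ bound follows from Lemma 2 and Lemma 9(b) with $t=h^{-\alpha-\kappa}$.

Fix $k$ and apply Lemma 9(a) with $\tau_k=h^{-\alpha-\kappa}$ and $\tau_l=h^{-\kappa}$ for $l\ne k$. The coefficients are at most $\Lambda$, and $|T_lv_l|_{\nu_l}\lesssim1$. Hence $\|g_h\|_p+\|\partial_k^\alpha g_h\|_p\lesssim\Lambda$. Summing over $k$ bounds $\|g_h\|_S$.

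For the $L^p$ bound, let $\mathbf P=P_h^{\otimes K}$. By (1) and Young's inequality,
$$\|f-\mathbf Pf_0\|_p\le\|f-\mathbf Pf\|_p+\|\mathbf P(f-f_0)\|_p\lesssim h^\alpha+h^{-K\kappa}\delta=h^\alpha\Lambda .$$
Write $\mathbf Pf_0-g_h$ as a telescoping sum. Its $k$-th term applies $P_h-T_k$ in mode $k$, and either $P_h$ or $T_l$ in each other mode. In the expansion just used, $|P_hv_l|_0$ and $|T_lv_l|_0$ are $O(1)$ for $l\ne k$, while
$$|(P_h-T_k)v_k|_0\le|P_h(v_k-T_kv_k)|_0+|(P_h-I)T_kv_k|_0\lesssim h^{-\kappa}h^{\alpha+\kappa}+h^\alpha .$$
Each term therefore has $L^p$ norm $O(h^\alpha\Lambda)$. ∎

## Appendix C. Proof of Theorem 5(a)

Put $\Gamma=\delta^{-1/q}>1$. No hidden constant below depends on $\Gamma$.

**Lemma 10.** *Let $V\subset L^2[0,1]$ have dimension at most $R$. There is a family of at most $(2q+1)R$ linear maps $D$ on $V$, each with labels $\lambda_0,\lambda_1>0$, such that*
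$$|Dv|_\nu+\lambda_\nu\|Dv\|_2\lesssim N_\nu(v;\Gamma^3\lambda_\nu)\qquad(\nu=0,1),\tag{3}$$
$$\Big\|v-\sum_DDv\Big\|_2\lesssim\Gamma^2\delta\,N_1(v;1/\delta).\tag{4}$$

*Proof.* We first construct $q^2$ maps and then regroup them.

*Step 1: splitting by frequency and concentration.* Let $h_j=\Gamma^{-j/\alpha}$. Put $\Delta_1=P_{h_1}$ and $\Delta_j=P_{h_j}-P_{h_{j-1}}$ for $2\le j\le q$. These maps are uniformly bounded in all three norms. By (1), $|\Delta_ja|_0\lesssim\Gamma^{1-j}|a|_1$ and $|\Delta_ja|_1\lesssim\Gamma^j|a|_0$. Hence, whenever $t_1=\Gamma^jt_0$,
$$N_\nu(\Delta_jv;t_\nu)\lesssim N_\nu(v;t_\nu),\qquad\sum_\nu\frac{N_\nu(\Delta_jv;t_\nu)}{t_\nu}\lesssim\Gamma\min_\nu\frac{N_\nu(v;t_\nu)}{t_\nu}.\tag{5}$$

For $1\le i\le q$, let $T_{j,i}$ be the map of Lemma 2 on $\Delta_jV$ with $(t_0,t_1)=(\Gamma^i,\Gamma^{i+j})$. Put $T_{j,0}=0$. This satisfies the same bounds for $i=0$, because $\|w\|_2\le N_0(w;1)$. By (5), the map $D_{j,i}=(T_{j,i}-T_{j,i-1})\Delta_j$ satisfies
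$$|D_{j,i}v|_\nu\lesssim N_\nu(v;t_\nu),\qquad\|D_{j,i}v\|_2\lesssim\Gamma^2\min_\nu N_\nu(v;t_\nu)/t_\nu .\tag{6}$$
The remainder is
$$v-\sum_{j,i}D_{j,i}v=(v-P_{h_q}v)+\sum_j(I-T_{j,q})\Delta_jv .$$
It obeys the bound in (4), by (1), (5) and $\Gamma^q=1/\delta$.

*Step 2: rank-one pieces.* Let $M_\nu(v;\lambda)=N_\nu(v;\Gamma^2\lambda)/\lambda$, which is nonincreasing in $\lambda$. A *piece* with labels $(\lambda_0,\lambda_1)$ is a linear map $v\mapsto\xi(v)x$ such that
$$\|x\|_2\lesssim1,\qquad|x|_\nu\lesssim\lambda_\nu,\qquad|\xi(v)|\lesssim M_\nu(v;\lambda_\nu)\qquad(\nu=0,1).\tag{7}$$
For each $D_{j,i}$, take a common basis $(v_r)$ of $V$ for its parameters $(t_0,t_1)$, scaled so that $\Gamma^2\min_\nu N_\nu(v_r;t_\nu)/t_\nu=1$. By (2) and (6), the map $v\mapsto\xi_r(v)D_{j,i}v_r$ is a piece with labels
$$\lambda_\nu=N_\nu(v_r;t_\nu)\ge t_\nu/\Gamma^2\ge\Gamma^{-1}.$$
These pieces sum to $D_{j,i}$.

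A piece with some label at least $\Gamma^q$ obeys the bound in (4), since $|\cdot|_0\le|\cdot|_1$. We move such pieces into the remainder. Every other piece is assigned to the *cell*
$$(\lfloor\log_\Gamma\lambda_0\rfloor,\lfloor\log_\Gamma\lambda_1\rfloor)\in\{-1,\dots,q-1\}^2 .$$
The cells form $2q+1$ antidiagonals, ordered by the sum of their coordinates.

*Step 3: at most $R$ occupied cells on each antidiagonal.* Process the antidiagonals in increasing order. Suppose that the current one contains pieces $(\xi^r,x^r)$, $r=0,\dots,R$, in distinct cells. Number them so that the labels $\lambda_0^r$ increase with $r$; then the $\lambda_1^r$ decrease.

The $R+1$ functionals are linearly dependent. Solving a dependence for a term with largest coefficient gives an index $r$ with $\xi^r=\xi^++\xi^-$. Here $\xi^+$ is a combination of the later functionals and $\xi^-$ of the earlier ones, with coefficients in $[-1,1]$. Monotonicity of $M_\nu$ gives
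$$|\xi^+(v)|\lesssim M_0(v;\lambda_0^{r+1}),\qquad|\xi^-(v)|\lesssim M_1(v;\lambda_1^{r-1}).$$
Since $\xi^\pm=\xi^r-\xi^\mp$, we also have
$$|\xi^+(v)|\lesssim M_1(v;\lambda_1^r),\qquad|\xi^-(v)|\lesssim M_0(v;\lambda_0^r).$$
Replace $(\xi^r,x^r)$ by $(\xi^+,x^r)$ with labels $(\lambda_0^{r+1},\lambda_1^r)$ and $(\xi^-,x^r)$ with labels $(\lambda_0^r,\lambda_1^{r-1})$. Empty combinations are omitted. The sum of all pieces is unchanged, and the new pieces lie on later antidiagonals.

Repeat until the current antidiagonal has at most $R$ occupied cells. Processing one antidiagonal at most doubles the number of pieces and multiplies the constants in (7) by at most $R+1$. Both therefore stay bounded independently of $\delta$.

Finally, for each occupied cell $(i_0,i_1)$, let $D$ be the sum of its pieces, with labels $(\Gamma^{i_0},\Gamma^{i_1})$. The labels of its pieces exceed these by a factor less than $\Gamma$, so (7) implies (3). ∎

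Apply Lemma 10 in every mode. For a tuple $\mathbf D=(D_1,\dots,D_K)$ with labels $\lambda_{k,\nu}$, put
$$f_{\mathbf D}=(D_1\otimes\cdots\otimes D_K)f_0,\qquad w_{\mathbf D}=\max_k\lambda_{k,1}\prod_{l\ne k}\lambda_{l,0},$$
and let $\varepsilon=\Gamma^{3K}\delta=\delta^{1-3K/q}$. Use Lemma 9(a) with $\tau_l=\Gamma^3\lambda_{l,\nu_l}$, together with (3). Applying it for every $k$ gives the first bound below, and applying it for the maximizing $k$ gives the second:
$$\|f_{\mathbf D}\|_S\lesssim1+\varepsilon w_{\mathbf D},\qquad\|f_{\mathbf D}\|_2\lesssim1/w_{\mathbf D}+\varepsilon .$$

Let $g$ be the sum of the $f_{\mathbf D}$ with $w_{\mathbf D}\le1/\varepsilon$. Then $\|g\|_S\lesssim1$, and each omitted term has $L^2$ norm $O(\varepsilon)$. By (4) and Lemma 9(b), $\|f_0-\sum_{\mathbf D}f_{\mathbf D}\|_2\lesssim\Gamma^{2K}\delta$. Hence $\|f-g\|_2\lesssim\varepsilon$. The mode-$k$ factors of $g$ lie in $\sum_DD(V_k)$, which has dimension at most $(2q+1)R^2$. ∎

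## Appendix D. Proofs of the Lower Bounds

### D.1. Test Functions and Rigidity

Here $1\le p\le\infty$. Let $b$ be the $\alpha$-th derivative of a function in $C_c^\infty(0,1)$, with $\|b\|_2=1$. For $h=1/n$ and a nonempty $J\subset\{0,\dots,n-1\}$, a *packet* of volume $\rho=h|J|$ is
$$\rho^{-1/2}\sum_{j\in J}\pm b(x/h-j).$$
Packets with disjoint index sets are orthonormal. If $e$ is a tensor product of packets of volumes $\rho_1,\dots,\rho_K$, its *weight* is $A=\prod_k\rho_k^{-\kappa}$. Direct computation gives $\|e\|_p\asymp A$ and $\|e\|_{p'}\asymp1/A$. Hölder's inequality and $\alpha$ integrations by parts then give
$$\|e\|_S\lesssim h^{-\alpha}A,\qquad|\langle g,e\rangle|\lesssim A^{-1}\min\{\|g\|_p,\ h^\alpha\|g\|_S\}.\tag{8}$$

Some examples below are built for a sequence of values of $\delta$ with bounded consecutive ratios. This suffices, since an admissible pair remains admissible when $\delta$ increases.

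**Lemma 11.** *There is $\eta=\eta(K,R)>0$ with the following property. Let $e_0,\dots,e_R$ be orthonormal, let $0<t\le1$, and put*
$$F_t=(e_1+te_0)^{\otimes K}+\sum_{i=2}^Re_i^{\otimes K}.$$
*If $g\in\mathcal T_R$ and $\|g-F_t\|_2\le\eta t$, then $\langle g,e_0^{\otimes K}\rangle\ge t^K/2$.*

*Proof.* The array $G_{i_1\dots i_K}=\langle g,\bigotimes_ke_{i_k}\rangle$ has rank at most $R$ in each mode. Fix a mode $k$. For $i=1,\dots,R$, consider the fiber whose other indices all equal $i$. Restricted to coordinates $1,\dots,R$, these fibers form the matrix $I+O(\eta)$. Their zeroth coordinates are $t(\mathbf 1_{i=1}+O(\eta))$.

For small $\eta$ these fibers are independent, so they span all mode-$k$ fibers. Every such fiber $z$ therefore satisfies $z_0=\sum_{i\ge1}\mu_{k,i}z_i$, where $\mu_{k,i}=t(\mathbf 1_{i=1}+O(\eta))$. Using this relation in each mode,
$$G_{0\dots0}=\sum_{i_1,\dots,i_K\ge1}G_{i_1\dots i_K}\prod_k\mu_{k,i_k}=t^K(1+O(\eta)).\qquad∎$$

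### D.2. Theorem 4 and Proposition 8

If $p=2$, fix a smooth $\phi$ with $\|\phi\|_S\le1$ at positive distance from $\mathcal T_R$, such as a small multiple of $\sum_{i=0}^Re_i^{\otimes K}$ for fixed disjoint packets. The pair $(\delta\phi,0)$ gives $\mathcal E_{R,L}(\delta)\gtrsim\delta$.

Let $p\ne2$ and $\omega=h^{-|\kappa|}$. Choose disjoint packets as follows.

- If $p>2$, $e_0$ has volume $h$, and $e_1,\dots,e_R$ have volume $\asymp1$.
- If $p<2$, $e_0$ has volume $\asymp1$, and $e_1,\dots,e_R$ have volume $h$.

Let $A_*$ be the weight of $e_0^{\otimes K}$. A product with exactly $j$ factors different from $e_0$ has weight $\asymp A_*\omega^{-j}$. For constants $c>0$ and $y\ge1$, set
$$t=y/\omega,\qquad\delta=cy\,h^\alpha/A_*,\qquad f_0=\delta t^{-K}F_t,\qquad f=f_0-\delta e_0^{\otimes K}.$$
Each term of $f$ has $j\ge1$ and coefficient $\delta t^{-j}$. By (8), its $S$-norm is $O(cy^{1-j})$. We can thus fix $c$, independently of $y$ and $h$, so that the pair is admissible.

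If $\|g\|_S\le L$, then (8) gives $|\langle g,e_0^{\otimes K}\rangle|\le CL\delta/(cy)$, with $C$ independent of $y$. Fix $y$ so that this is less than $\delta/2$. For $g\in\mathcal T_R$, Lemma 11 now forces $\|g-f_0\|_2>\eta\delta t^{1-K}$. For small $h$ it follows that
$$\|f-g\|_2\gtrsim\delta\omega^{K-1}.$$
If $p>2$, then $\delta\asymp h^{\alpha+K\kappa}$, and the bound has order $h^{\alpha+\kappa}$. If $p<2$, then $\delta\asymp h^\alpha$, and the bound has order $h^{\alpha-(K-1)|\kappa|}$. ∎

### D.3. Theorem 5(b)

Let $N\ge2$ be an integer, $h=1/(2N^m)$ and $\omega=N^{|\kappa|}$. Take disjoint packets $e_0,\dots,e_m$, where $e_i$ has $N^{m-i}$ bumps if $p>2$ and $N^i$ bumps if $p<2$. Let $e_{ij}$ be $e_i\otimes e_j$ times a fixed packet of volume one in each remaining mode. In both cases its weight is $\asymp h^{-\kappa}\omega^{i+j-m}$.

Put $\varepsilon=ch^{\alpha+\kappa}$. For $1\le y\le\omega$, let
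$$f_0=\varepsilon\sum_{i,j=0}^m(y/\omega)^{i+j-m}e_{ij},$$
which has rank one. Let $f$ be the part of this sum with $i+j\le m$. By (8), $\|f\|_S\le1$ for a small $c$ independent of $y$ and $N$. Also $\|f-f_0\|_2\le\delta:=(m+1)\varepsilon y/\omega$.

Suppose that $\|g\|_S\le L$ and $\|f-g\|_2\le\varepsilon/2$. Consider the $(m+1)\times(m+1)$ matrix
$$Z_{ij}=\omega^{i+j-m}\langle g,e_{ij}\rangle/\varepsilon .$$
By (8), its entries are bounded independently of $y$ and $N$. Moreover, $Z_{ij}\ge1/2$ when $i+j=m$, and $|Z_{ij}|\le2/y$ when $i+j<m$. Every permutation other than the antidiagonal uses an entry with $i+j<m$. Hence
$$|\det Z|\ge2^{-m-1}-O(1/y),$$
which is positive for a large fixed $y$. Thus $g\notin\mathcal T_m$, and $\mathcal E_{m,L}(\delta)\ge\varepsilon/2$. Since $\delta\asymp h^{\alpha+\kappa+|\kappa|/m}$, the claim follows. ∎

### D.4. Proposition 6

(a) Take disjoint packets $e_0,\dots,e_R$ of volume $h$, and put $\delta=ch^{\alpha+K\kappa}$. Let $f=\delta\sum_{i=0}^Re_i^{\otimes K}$, and let $f_0$ omit one term. By (8), the pair is admissible for small $c$.

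For $g\in\mathcal T_R$, the $(R+1)\times(R+1)$ matrix $\langle g,e_i\otimes e_j^{\otimes(K-1)}\rangle$ is singular. The corresponding matrix for $f$ is $\delta I$, so some entry differs by at least $\delta/(R+1)$. By (8), $\|f-g\|_p\gtrsim\delta h^{-K\kappa}\asymp h^\alpha$.

(b) Use the packets of Appendix D.2 for $p>2$. Fix $t\in(0,1]$ with $(B+1)2^Kt\le\eta$, and put $s=\delta/(2^Kt^2)$. Let $f_0=sF_t$, and let $f$ consist of its terms with at most one factor $e_0$. Then $\|f-f_0\|_2\le\delta$, and $\|f\|_S\lesssim\delta h^{-\alpha-\kappa}$ by (8). Choose $h$ with $h^{\alpha+\kappa}\asymp\delta$ so that $\|f\|_S\le1$.

If $g\in\mathcal T_R$ and $\|f-g\|_2\le B\delta$, then $\|f_0-g\|_2\le\eta st$. Lemma 11 gives $\langle g,e_0^{\otimes K}\rangle\gtrsim\delta$, whereas $\langle f,e_0^{\otimes K}\rangle=0$. By (8),
$$\|g\|_S\gtrsim\delta h^{-\alpha-K\kappa},\qquad\|f-g\|_p\gtrsim\delta h^{-K\kappa}.\qquad∎$$

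### D.5. Proposition 7

Let $e$ be any product of $K$ packets of volume $h$. The pair $(0,\delta e)$ is admissible, so (8) gives $\delta\langle Qe,e\rangle\le CLh^{\alpha+K\kappa}$. Choose $h$ with $h^{\alpha+K\kappa}\asymp\delta$ so that $\langle Qe,e\rangle\le1/2$ for all such $e$.

Let $u$ be a product of $K$ packets of volume one with independent uniform signs. Then $\mathbb E\langle Qu,u\rangle$ is the average of the numbers $\langle Qe,e\rangle$. For some choice of signs we therefore have $\langle Qu,u\rangle\le1/2$, and so $\|u-Qu\|_2\ge1/2$. By (8), the pair $f=f_0=ch^\alpha u$ is admissible for small $c$. Its error is at least $ch^\alpha/2\asymp\delta^{\alpha/(\alpha+K\kappa)}$. ∎
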